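\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6in,8.5in}]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\Ev}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\setc}{\mathcal{C}}
\newcommand{\sety}{\mathcal{Y}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\cov}{cov}

\title{Conformal online model aggregation\\ with nominal coverage and minimax regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When several models issue conformal prediction sets for the same data stream, one would like to combine them into a single set that is valid and about as small as those of the best model. Conformal online model aggregation (COMA), due to Gasparin and Ramdas, does this from the sets alone. It has coverage $1-2\alpha$ if its weights are negatively correlated with the errors of the models, and its cumulative size is at most twice that of the best model, plus a regret term. We remove the correlation assumption and both factors of two. For exchangeable data and $K$ black-box conformal predictors on a label space of size $D$, our method has coverage at least $1-\alpha$ in every round. On every sequence of length $T$, its cumulative size exceeds that of the best model by $O(D\ln T\sqrt{T\ln K/\alpha})$. A lower bound shows that, for large $T$, this rate is optimal up to a universal constant, including the factor $\ln T$. For unbounded label spaces, a second method has coverage $1-(1+\varepsilon)\alpha$ in every round, and its regret depends on $T$ only through the range of the set sizes.
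\end{abstract}

\section{Introduction}

Conformal prediction turns a predictive model into a prediction set whose coverage is guaranteed under exchangeability \citep{vovk2005}. The guarantee holds for any model, but the size of the set depends heavily on which one is used. With several models at hand, it is natural to favor those whose sets have been small. This makes the choice depend on the data, and the guarantee can be lost.

\citet{gasparin2024coma} study this problem for an aggregator that receives $K$ sets per round and has no access to the models or their scores. Their method, COMA, is a weighted majority vote whose weights are learned from the sizes of past sets. Write $L_M^{(T)}$ for the cumulative size of the output, $L_*^{(T)}$ for that of the best model, and $V^{(T)}$ for the largest difference in size between two sets of the same round. Their main theorem gives
\begin{equation}\label{eq:coma}
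\pr\big(Y^{(t)}\notin\setc_M^{(t)}\big)\le 2\alpha,
\qquad
L_M^{(T)}\le 2L_*^{(T)}+O\Big(\sqrt{V^{(T)}L_*^{(T)}\ln K}+V^{(T)}\ln K\Big).
\end{equation}
The first inequality requires a negative total correlation between weights and errors, which they assess empirically. The second allows the output to be twice as large as the best input forever.

We show that exchangeability alone suffices for miscoverage $\alpha$ in every round together with cumulative size $L_*^{(T)}+o(T)$, and we determine the best possible order of the $o(T)$ term. The starting point is that weights fixed $d$ rounds in advance cannot tell the test point from the other $d-1$ most recent observations. They therefore face the average of $d$ error indicators, which is concentrated. The loss of coverage is then governed by how far the weights have moved over the last $2,4,8,\dots$ rounds. We design weights whose regret bound pays for this movement.

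\subsection{Related work}

Voting among prediction sets was developed by \citet{cherubin2019} and, with weights and randomization, by \citet{gasparin2024merging}. The closest successor to COMA is the stable selection of \citet{hegazy2025}. It has miscoverage $e^{\eta}\alpha+\tau$ when the selection probabilities stay within a factor $e^\eta$ of a fixed prior, up to total mass $\tau$. Such a rule cannot concentrate on an unknown best model without inflating the miscoverage bound. Their online variant uses the COMA weights as the prior, and its coverage is bounded relative to that of COMA.

\citet{hajihashemi2024} and \citet{lai2026} combine online conformal predictors with coverage measured as an average over time. The latter obtain $O(\sqrt T)$ size regret against a mixture that is assumed to meet the coverage constraint on every realized label. \citet{srinivas2026} compares size with that of the best fixed interval, and \citet{blum2020} study experts with a primary and a secondary loss. These two works also impose cumulative constraints. \citet{li2026} construct confidence sets for the best pipeline, without a claim about coverage after selection.

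In the batch setting with pretrained scores, \citet{yang2025} correct for selection by adjusting the level or splitting the sample. \citet{liang2024} obtain coverage $1-\alpha$ without splitting by conformalizing the selection step, which requires the scores. We know of no earlier method that uses only the sets, has coverage $1-\alpha$ in each round, and has sublinear regret in size.

Several of our tools are borrowed. Comparing an online iterate with a lagged one is used for dependent data by \citet{agarwal2013}, and chaining relative entropy bounds appears in \citet{audibert2007}. The shifted entropy update of Section~\ref{sec:unbounded} is that of \citet{buchbinder2012}. Lemma~\ref{lem:round} rests on the classical device of adding oppositely ordered sequences \citep{hsu1984}.

\subsection{Summary of contributions}

\begin{itemize}
\item Theorem~\ref{th:main} treats label spaces of finite size $D$. With no correlation assumption, it replaces \eqref{eq:coma} by
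\[
\pr\big(Y^{(t)}\notin\setc_M^{(t)}\big)\le\alpha,
\qquad
L_M^{(T)}\le L_*^{(T)}+6D\lceil\log_2T\rceil\sqrt{T\ln K/\alpha}+D .
\]
\item Theorem~\ref{th:unbounded} allows unbounded losses, as \eqref{eq:coma} does. For any $\varepsilon\in(0,1]$ it gives miscoverage $(1+\varepsilon)\alpha$ and $L_M^{(T)}\le L_*^{(T)}+cV^{(T)}$, where $c$ depends only on $K$, $\alpha$ and $\varepsilon$.
\item Theorem~\ref{th:lower} shows that the regret in Theorem~\ref{th:main} is optimal up to a universal constant for $\alpha\le1/4$ and large $T$. This holds even among aggregators that see past labels and may output arbitrary sets.
\end{itemize}
Both size bounds hold for every sequence of sets and every value of the aggregator's random seed.

\paragraph{Paper outline.}
Section~\ref{sec:setup} fixes the setting, and Section~\ref{sec:weights} contains two lemmas used by both methods. Sections~\ref{sec:main} and~\ref{sec:unbounded} present the methods. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:conclusion} discusses limitations.

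\section{Problem setup}\label{sec:setup}

Fix $\alpha\in(0,1)$ and $K\ge2$, and let $[K]=\{1,\dots,K\}$. The observations are $Z^{(t)}=(X^{(t)},Y^{(t)})\in\mathcal X\times\sety$. In round $t$, expert $k$ computes a set $\setc_k^{(t)}\subseteq\sety$ from $Z^{(1)},\dots,Z^{(t-1)}$ and $X^{(t)}$. The aggregator receives the $K$ sets and outputs $\setc_M^{(t)}$. It may use the sets received so far, past labels and an independent random seed, but it does not see covariates or scores. Our methods use only the sizes of the sets to decide which one to output. If the experts use randomness independent of the data, we condition on it.

The size $\ell(\setc)$ is Lebesgue measure in regression and cardinality in classification. We assume that the losses $\ell_k^{(t)}=\ell(\setc_k^{(t)})$ are finite, and set
\[
L_M^{(T)}=\sum_{t=1}^T\ell\big(\setc_M^{(t)}\big),\qquad
L_*^{(T)}=\min_{k\in[K]}\sum_{t=1}^T\ell_k^{(t)},\qquad
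V^{(T)}=\max_{t\le T}\osc\big(\ell^{(t)}\big).
\]
Here $\osc$ is the maximum minus the minimum of a vector or function. The error indicators are $\phi_k^{(t)}=\ind\{Y^{(t)}\notin\setc_k^{(t)}\}$, and $\mathbf e_k$ is the $k$-th unit vector.

A set issued in round $t$ is \emph{conformal with window $n\le t$} if it equals
\begin{equation}\label{eq:conf}
\Big\{y\in\sety:\ \#\{i:\ t-n<i\le t,\ S_i^y\ge S_t^y\}>\alpha n\Big\}.
\end{equation}
Here $S_i^y=s(Z^{(i)};Z^{(1)},\dots,Z^{(t)})$ is evaluated with $(X^{(t)},y)$ in place of $Z^{(t)}$, and the score function $s$ is symmetric in its last $n$ arguments. Full conformal prediction is the case $n=t$. Split conformal prediction, calibrated on the latest $n-1$ observations and trained in any way on earlier ones, is also included. Scores and windows may vary with $k$ and $t$, and the aggregator does not know them.

\begin{assumption}[round $t$]\label{ass}
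Each $\setc_k^{(t)}$ is conformal with some nonrandom window $n_k$, and the law of $(Z^{(1)},\dots,Z^{(t)})$ is invariant under permutations of its last $n_k$ entries.
\end{assumption}

This is the usual condition for the validity of each input set. Its second part holds whenever the data are iid or exchangeable. It places no restriction on the sets of earlier rounds.

\begin{remark}
COMA itself can have coverage zero under Assumption~\ref{ass}. Let $\alpha=1/K$, $t=2K$ and $\sety=\{0,1\}$. Let all labels be $0$, and let the covariates be a uniformly random ordering of $1,1,2,2,\dots,K,K$. The experts use full windows, with constant scores up to round $t-2$. In round $t-1$, the unordered covariates seen so far determine $k^*=X^{(t)}$. With the score $y\ind\{k=k^*\}$, expert $k^*$ outputs $\{0\}$ and the others output $\sety$. The AdaHedge learning rate of COMA is then at least $\ln K$, so $k^*$ receives more than half of the weight. In round $t$, with the score $\ind\{x=k\}$, expert $k^*$ outputs the empty set, and so does the vote.
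\end{remark}

\section{Aggregation with data-dependent weights}\label{sec:weights}

Conditioning on the whole past does not help, because full conformal sets need not have training conditional coverage \citep{bian2023}. We instead compare the weights with what was known some rounds earlier.

Fix a round $t$ in which Assumption~\ref{ass} holds, and evaluate all scores at the true label. For $i$ in the window of expert $k$, let $b_{k,i}$ indicate that at most $\alpha n_k$ scores in the window are at least as large as the $i$-th. Then $b_{k,t}=\phi_k^{(t)}$. By considering the smallest score with $b_{k,i}=1$, we see that the window average $\bar b_k$ is at most $\alpha$. The numbers
\[
a_{k,i}=b_{k,i}+(1-b_{k,i})\frac{\alpha-\bar b_k}{1-\bar b_k}\in[b_{k,i},1]
\]
have window average exactly $\alpha$. Permuting the observations in the window permutes these numbers in the same way. Let $N_k(d)$ be the average of $a_{k,i}$ over the last $\min(d,n_k)$ indices. Then
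\begin{equation}\label{eq:N}
\phi_k^{(t)}\le N_k(1),\qquad \Ev[N_k(1)]=\alpha,\qquad N_k(d)=\alpha\ \text{ for } d\ge t.
\end{equation}
For nonnegative vectors, not necessarily normalized, we write
\[
\KL(A\|B)=\sum_{k}\big(A_k\ln(A_k/B_k)-A_k+B_k\big)\ge0 .
\]

\begin{lemma}\label{lem:lag}
Let Assumption~\ref{ass} hold in round $t$, let $1\le d<d'$ be integers, and let $\mu>0$. Let $A$ be any random vector in $[0,1]^K$. Let $B\in(0,1]^K$ be a function of $Z^{(1)},\dots,Z^{(t-d')}$, nonrandom if $d'\ge t$. Then
\[
\Ev[A\cdot N(d)]\le\frac{e^\mu-1}{\mu}\,\Ev[A\cdot N(d')]+\frac{\Ev[\KL(A\|B)]}{\mu d}.
\]
\end{lemma}

We use Theorem~4 of \citet{hoeffding1963}: the expectation of a continuous convex function of a sample sum is no larger under sampling without replacement than under sampling with replacement.

\begin{proof}
Put $h_k=d\{\mu N_k(d)-(e^\mu-1)N_k(d')\}$. We claim that $\Ev[B_ke^{h_k}]\le\Ev[B_k]$. If $d\ge n_k$, both averages equal $\alpha$ and $h_k\le0$. Otherwise, apply an independent uniform permutation to the last $m=\min(d',n_k)$ observations. This preserves the law of the data and changes neither $B_k$ nor $N_k(d')$. Given the original data, $dN_k(d)$ becomes the sum of $d$ draws without replacement from $m$ numbers in $[0,1]$ with mean $N_k(d')$. By Hoeffding's theorem and convexity, the conditional expectation of $e^{\mu dN_k(d)}$ is at most
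\[
\big(1+(e^\mu-1)N_k(d')\big)^d\le\exp\big\{d(e^\mu-1)N_k(d')\big\},
\]
which proves the claim.

The Fenchel inequality $ah\le a\ln(a/b)-a+be^h$ now gives $\Ev[A\cdot h]\le\Ev[\KL(A\|B)]$. Dividing by $\mu d$ and rearranging completes the proof.
\end{proof}

The factors of two in \eqref{eq:coma} come from the vote. Drawing one set at random according to the weights avoids them, but independent draws do not give a sure bound on the size. The next lemma couples the draws across rounds.

\begin{lemma}\label{lem:round}
Suppose that in each round we are given a probability vector $p^{(t)}$ and a loss vector $\ell^{(t)}$ on a finite index set. One can construct, online, step functions $I^{(t)}$ on $[0,1)$ such that $\{u:I^{(t)}(u)=k\}$ has length $p_k^{(t)}$ and, for all $u$ and $T$,
\[
\Big|\sum_{t=1}^T\Big(\ell^{(t)}_{I^{(t)}(u)}-p^{(t)}\cdot\ell^{(t)}\Big)\Big|\le\max_{t\le T}\osc\big(\ell^{(t)}\big).
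\]
\end{lemma}

\begin{proof}
Let $E^{(T)}(u)$ denote the sum, with $E^{(0)}=0$. In round $t$, cut $[0,1)$ into finitely many half-open intervals on which $E^{(t-1)}$ is constant, and lay them end to end in decreasing order of $E^{(t-1)}$. Along this line, assign consecutive half-open pieces of lengths $p_k^{(t)}$ to the indices $k$, in increasing order of $\ell_k^{(t)}$. This defines $I^{(t)}$.

For any $u,u'$, the differences $E^{(t-1)}(u)-E^{(t-1)}(u')$ and $\ell^{(t)}_{I^{(t)}(u)}-\ell^{(t)}_{I^{(t)}(u')}$ have nonpositive product. Hence $\osc(E^{(t)})\le\max\{\osc(E^{(t-1)}),\osc(\ell^{(t)})\}$. Since $E^{(T)}$ integrates to zero, $|E^{(T)}|\le\osc(E^{(T)})$, and the result follows by induction.
\end{proof}

To \emph{select according to $p^{(t)}$} will mean to output $\setc_M^{(t)}=\setc^{(t)}_{I^{(t)}(U)}$, where a single uniform seed $U$, independent of the data, serves all rounds. If the vectors $p^{(t)}$ are functions of the data, then
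\begin{equation}\label{eq:select}
\pr\big(Y^{(t)}\notin\setc_M^{(t)}\big)=\Ev\big[p^{(t)}\cdot\phi^{(t)}\big].
\end{equation}
In our uses each round adds at most $K$ breakpoints, so the construction takes polynomial time.

\section{The anchored meta-algorithm}\label{sec:main}

In this section $D=\ell(\sety)$ is positive and finite, as in classification or bounded regression. We add the candidate $\setc_0^{(t)}=\sety$, which has loss $D$ and never errs. Lemma~\ref{lem:lag} indicates that moving the weights by a divergence $\kappa$ over $d$ rounds costs coverage in proportion to $\kappa/d$. We penalize this quantity at every dyadic lag, and restore the lost coverage by outputting $\sety$ with a matching probability.

\subsection{Definition of the weights}

Given a horizon $T\ge2$, set
\[
J=\lceil\log_2T\rceil,\qquad \eta=\sqrt{\frac{\alpha\ln K}{T}},\qquad \mu=\frac{3\eta}{\alpha},\qquad c_0=2J,\qquad c_j=2^{-j}\quad(j\in[J]).
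\]
For $t\le0$, let $\lambda^{(t)}=0\in\mathbb R^K$, let $w^{(t)}$ be uniform and let $G^{(t)}=0$. In round $t\ge1$, after receiving the sets, \emph{anchored aggregation} performs three steps.
\begin{enumerate}
\item Solve for $\lambda^{(t)}$ in the linear equation
\begin{equation}\label{eq:rec}
\sum_{j=0}^Jc_j\big(\lambda^{(t)}-\lambda^{(t-2^j)}\big)=-\frac{\eta}{D}\,\ell^{(t)},
\end{equation}
and let $w^{(t)}$ be the probability vector with $w_k^{(t)}\propto\exp(\lambda_k^{(t)})$, $k\in[K]$.
\item Compute the movement
\[
G^{(t)}=\frac1\eta\sum_{j=1}^J2^{-j}\KL\big(w^{(t)}\|w^{(t-2^j)}\big).
\]
\item Select according to
\[
p_k^{(t)}=\frac{e^{-\mu J}\,w_k^{(t)}}{1+G^{(t)}}\quad(k\in[K]),\qquad p_0^{(t)}=1-\frac{e^{-\mu J}}{1+G^{(t)}}.
\]
\end{enumerate}
The first step minimizes $\eta\,w\cdot\ell^{(t)}/D+\sum_jc_j\KL(w\|w^{(t-2^j)})$ over the simplex, so the weights are anchored to $J+1$ of their past values.

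\begin{lemma}\label{lem:weights}
Let $\beta=\eta/(2J)$. For any losses in $[0,D]$ and all $t\le T$,
\begin{gather}
\sum_{s=1}^t\big(w^{(s)}\cdot\ell^{(s)}+DG^{(s)}\big)\le L_*^{(t)}+\frac{3DJ\ln K}{\eta},\label{eq:pay}\\
\big|G^{(t)}-G^{(t-1)}\big|\le\beta.\label{eq:lip}
\end{gather}
\end{lemma}

\begin{proof}
Take the inner product of \eqref{eq:rec}, in round $s$, with $\mathbf e_k-w^{(s)}$. The entries of this vector sum to zero, so each $\lambda$ may be replaced by $\ln w$. This gives
\[
\frac\eta D\big(w^{(s)}\cdot\ell^{(s)}-\ell_k^{(s)}\big)=\sum_{j=0}^Jc_j\Big[\ln\frac{w_k^{(s)}}{w_k^{(s-2^j)}}-\KL\big(w^{(s)}\|w^{(s-2^j)}\big)\Big].
\]
For any lag $d$, the logarithms telescope:
\[
\sum_{s=1}^t\ln\frac{w_k^{(s)}}{w_k^{(s-d)}}=\sum_{s=t-d+1}^t\ln\big(Kw_k^{(s)}\big)\le d\ln K .
\]
Since $\sum_{j=0}^Jc_j2^j=3J$, summing over $s$ and discarding the divergence with $j=0$ proves \eqref{eq:pay}.

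Next, let $r=\max_{s\le T}\osc(\lambda^{(s)}-\lambda^{(s-1)})$. As $\osc$ is a seminorm, $\osc(\lambda^{(s)}-\lambda^{(s-d)})\le rd$. Isolating the term $j=0$ in \eqref{eq:rec} yields $2Jr\le\eta+Jr$, so $r\le\eta/J$.

Fix a lag $d$. Move $\lambda$ linearly from $\lambda^{(t-1)}$ to $\lambda^{(t)}$, and $\lambda'$ from $\lambda^{(t-1-d)}$ to $\lambda^{(t-d)}$, in unit time. For $v\in[0,1]$, let $q_v$ be the probability vector proportional to $\exp((1-v)\lambda+v\lambda')$. Differentiation along this motion gives
\[
\begin{split}
\frac{\mathrm d}{\mathrm d\tau}\KL(q_0\|q_1)&=\cov_{q_0}(\dot\lambda,\lambda-\lambda')+(q_1-q_0)\cdot\dot\lambda'\\
&=\cov_{q_0}(\dot\lambda,\lambda-\lambda')+\int_0^1\cov_{q_v}(\dot\lambda',\lambda'-\lambda)\,\mathrm dv .
\end{split}
\]
Since $|\cov(f,g)|\le\osc(f)\osc(g)/4$, the derivative is at most $r^2d/2$ in absolute value. Summing over $d=2^j$ gives $|G^{(t)}-G^{(t-1)}|\le Jr^2/(2\eta)\le\beta$.
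\end{proof}

\subsection{Coverage and regret}

Inequality \eqref{eq:pay} says that the regret bound absorbs the cost of outputting $\sety$ with probability $G^{(t)}$. This probability depends on the data and could itself be correlated with the errors. Inequality \eqref{eq:lip} lets us control that effect.

\begin{theorem}\label{th:main}
In every round $t\le T$ in which Assumption~\ref{ass} holds, anchored aggregation satisfies
\[
\pr\big(Y^{(t)}\in\setc_M^{(t)}\big)\ge1-\alpha .
\]
For every sequence of sets and every value of the seed,
\begin{equation}\label{eq:main}
L_M^{(T)}\le L_*^{(T)}+6D\lceil\log_2T\rceil\sqrt{\frac{T\ln K}{\alpha}}+D .
\end{equation}
\end{theorem}

\begin{proof}
Fix $t$ and write $G=G^{(t)}$. For $j\in[J]$, define
\[
G_j=\max\big\{G^{(t-2^j)}-\beta2^j,\,0\big\},\qquad A=\frac{w^{(t)}}{1+G},\qquad B_j=\frac{w^{(t-2^j)}}{1+G_j}.
\]
Each $B_j$ is a function of $Z^{(1)},\dots,Z^{(t-2^j)}$. Apply Lemma~\ref{lem:lag} successively with $(d,d',B)=(2^{j-1},2^j,B_j)$ for $j=1,\dots,J$. Using $(e^\mu-1)/\mu\le e^\mu$, $2^J\ge t$ and \eqref{eq:N}, we obtain
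\begin{equation}\label{eq:chain}
e^{-\mu J}\,\Ev\big[A\cdot\phi^{(t)}\big]\le\Ev\Big[\frac{\alpha}{1+G}+\frac2\mu\sum_{j=1}^J2^{-j}\KL(A\|B_j)\Big].
\end{equation}
By \eqref{eq:select}, the left side is the miscoverage probability.

By \eqref{eq:lip}, we have $0\le G-G_j\le\min\{G,2\beta2^j\}$. Thus $u_j=(1+G)/(1+G_j)$ satisfies $0\le u_j-1\le G-G_j$, and
\[
u_j-1-\ln u_j\le\tfrac12(G-G_j)^2\le G\beta2^j .
\]
From the definition of the divergence,
\[
(1+G)\KL(A\|B_j)=\KL\big(w^{(t)}\|w^{(t-2^j)}\big)+u_j-1-\ln u_j .
\]
Consequently
\[
\frac2\mu\sum_{j=1}^J2^{-j}\KL(A\|B_j)\le\frac2\mu\cdot\frac{\eta G+J\beta G}{1+G}=\frac{3\eta}{\mu}\cdot\frac{G}{1+G}=\frac{\alpha G}{1+G}.
\]
The integrand on the right of \eqref{eq:chain} is therefore at most $\alpha$, which proves the coverage claim.

For the size, $1/(1+G^{(t)})\ge e^{-G^{(t)}}$ implies $p_0^{(t)}\le\mu J+G^{(t)}$. Lemma~\ref{lem:round} and \eqref{eq:pay} give
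\[
L_M^{(T)}\le D+\sum_{t=1}^T\big(w^{(t)}\cdot\ell^{(t)}+DG^{(t)}+D\mu J\big)\le L_*^{(T)}+3DJ\Big(\frac{\ln K}{\eta}+\frac{\eta T}{\alpha}\Big)+D .
\]
Substituting the value of $\eta$ yields \eqref{eq:main}.
\end{proof}

\begin{remark}
If $T$ is unknown, restart the method on consecutive blocks of lengths $2,4,8,\dots$. The experts need not restart. Indeed, $B_J$ is nonrandom within each block, so the last application of Lemma~\ref{lem:lag} may use any sufficiently large $d'$. Coverage then holds in all rounds. Summing over the blocks gives \eqref{eq:main} for all $T\ge2$, with the regret multiplied by a universal constant.
\end{remark}

\begin{remark}
A user who prefers a deterministic output can take the majority vote
\[
\Big\{y:\sum_{k=0}^Kp_k^{(t)}\ind\{y\in\setc_k^{(t)}\}>1/2\Big\}.
\]
Markov's inequality, applied as in \citet{gasparin2024coma}, shows that this at most doubles both bounds. The vote thus has coverage $1-2\alpha$ with no correlation assumption.
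\end{remark}

\section{Aggregation under unbounded losses}\label{sec:unbounded}

If $\sety=\mathbb R$, outputting $\sety$ has infinite cost. We now always return one of the input sets, and accept a small relative excess $\varepsilon\in(0,1]$ in miscoverage. Set
\[
\Lambda=7+\log_2\log_2K,\qquad \gamma=\frac{\alpha\varepsilon^2}{25\Lambda^2}.
\]
Let $w^{(t)}$ be uniform for $t\le0$ and for as long as $V^{(t)}=0$. Afterwards, put $\eta^{(t)}=\gamma/V^{(t)}$ and
\begin{equation}\label{eq:shift}
w_k^{(t)}=\max\Big\{\Big(w_k^{(t-1)}+\frac1K\Big)e^{\eta^{(t)}(m^{(t)}-\ell_k^{(t)})}-\frac1K,\ 0\Big\}.
\end{equation}
Here $m^{(t)}\in[\min_k\ell_k^{(t)},\max_k\ell_k^{(t)}]$ makes the weights sum to one. It exists because the sum is continuous in $m^{(t)}$, at most one at the left endpoint, and at least one at the right. \emph{Shifted aggregation} selects according to $w^{(t)}$. It needs neither the horizon nor the scale of the losses.

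\begin{theorem}\label{th:unbounded}
In every round in which Assumption~\ref{ass} holds, shifted aggregation satisfies
\[
\pr\big(Y^{(t)}\in\setc_M^{(t)}\big)\ge1-(1+\varepsilon)\alpha .
\]
For every $T$, every sequence of sets and every value of the seed,
\[
L_M^{(T)}\le L_*^{(T)}+V^{(T)}\Big(1+\frac{25\Lambda^2\ln(K+1)}{\alpha\varepsilon^2}\Big).
\]
\end{theorem}

The size bound is the standard potential argument for the update of \citet{buchbinder2012}. The coverage bound comes from Lemma~\ref{lem:lag}.

\begin{proof}
For a probability vector $w$, let $\bar w$ be the probability vector with entries $(w_k+1/K)/2$. In a round with $V^{(t)}>0$, put $g_k=\ln(\bar w_k^{(t)}/\bar w_k^{(t-1)})$. By \eqref{eq:shift},
\begin{equation}\label{eq:g}
\eta^{(t)}\big(m^{(t)}-\ell_k^{(t)}\big)\le g_k\le\max\big\{\eta^{(t)}\big(m^{(t)}-\ell_k^{(t)}\big),0\big\},
\end{equation}
with equality on the left whenever $w_k^{(t)}>0$.

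Fix $k$ and let $\Phi^{(t)}=2\KL(\bar{\mathbf e}_k\|\bar w^{(t)})$. This is convex in $w^{(t)}$ and equals $0$ or $\ln(K+1)$ at the vertices, so $0\le\Phi^{(t)}\le\ln(K+1)$. Since $\bar w^{(t)}\cdot g=\KL(\bar w^{(t)}\|\bar w^{(t-1)})\ge0$, \eqref{eq:g} gives
\[
\eta^{(t)}\big(w^{(t)}\cdot\ell^{(t)}-\ell_k^{(t)}\big)\le(\mathbf e_k-w^{(t)})\cdot g=2(\bar{\mathbf e}_k-\bar w^{(t)})\cdot g\le\Phi^{(t-1)}-\Phi^{(t)} .
\]
Rounds with $V^{(t)}=0$ contribute no regret. As $V^{(t)}$ is nondecreasing, summation by parts yields
\[
\sum_{t=1}^T\big(w^{(t)}\cdot\ell^{(t)}-\ell_k^{(t)}\big)\le\frac1\gamma\sum_{t=1}^TV^{(t)}\big(\Phi^{(t-1)}-\Phi^{(t)}\big)\le\frac{V^{(T)}\ln(K+1)}{\gamma}.
\]
Lemma~\ref{lem:round} adds at most $V^{(T)}$, and the size bound follows.

For coverage, \eqref{eq:g} implies $\osc(g)\le\gamma$. Hence $h=\ln(\bar w^{(t)}/\bar w^{(t-2^j)})$ has oscillation at most $u_j=\gamma2^j$. Under $\bar w^{(t)}$, the mean of $e^{-h}$ is one, and the mean of $h$ is $\KL(\bar w^{(t)}\|\bar w^{(t-2^j)})$. This divergence is at most $u_j$ because $\min_kh_k\le0$, and at most $u_j^2/8$ by Hoeffding's lemma. The divergence of $\bar w^{(t)}$ from the uniform vector is at most $\ln K$. Taking $B_j$ to be $\bar w^{(t-2^j)}$ or the uniform vector, according to which of these bounds is smallest, we have
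\[
\KL(\bar w^{(t)}\|B_j)\le\kappa_j=\min\{u_j^2/8,\ u_j,\ \ln K\}.
\]

Let $z_j=\Ev[\bar w^{(t)}\cdot N(2^j)]$. For $v\in(0,1)$, comparison of power series gives $(e^{2v}-1)/(2v)\le1/(1-v)$. Lemma~\ref{lem:lag} with $\mu=2v$ then shows that
\[
z_{j-1}\le\inf_{0<v<1}\Big\{\frac{z_j}{1-v}+\frac{\kappa_j}{2^jv}\Big\}=\Big(\sqrt{z_j}+\sqrt{\kappa_j/2^j}\Big)^2 .
\]
Since $z_j=\alpha$ for large $j$,
\[
\sqrt{z_0}\le\sqrt\alpha+\sqrt\gamma\sum_{j\ge1}\min\Big\{\sqrt{u_j/8},\ 1,\ \sqrt{\ln K/u_j}\Big\}.
\]
The terms with $u_j\le8$ sum to at most $2+\sqrt2$, and so do those with $u_j\ge\ln K$. At most $\log_2\log_2K$ terms remain, so the series is at most $\Lambda$. Thus $z_0\le\alpha(1+\varepsilon/5)^2$. By \eqref{eq:N} and \eqref{eq:select}, the miscoverage is at most $\Ev[w^{(t)}\cdot N(1)]=2z_0-\alpha\le(1+\varepsilon)\alpha$.
\end{proof}

With $\varepsilon=1$ we recover the coverage level in \eqref{eq:coma} without the correlation assumption. At the same time, the coefficient of $L_*^{(T)}$ drops to one and the square root term disappears.

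\section{A matching lower bound}\label{sec:lower}

Ordinary prediction with expert advice has regret of order $\sqrt{T\ln K}$. We now show that both additional factors in \eqref{eq:main}, namely $\ln T$ and $\alpha^{-1/2}$, are necessary. Call an aggregator \emph{valid} if, for each $t\le T$, it has $\pr(Y^{(t)}\notin\setc_M^{(t)})\le\alpha$ whenever $Z^{(1)},\dots,Z^{(t)}$ are exchangeable and all input sets up to round $t$ are conformal. Anchored aggregation is valid.

\begin{theorem}\label{th:lower}
Let $\sety=[0,D]$, $\alpha\le1/4$ and $K\ge2$. For all $T\ge T_0(\alpha,K)$ there are exchangeable data and experts, conformal in every round, for which every valid aggregator satisfies
\[
\Ev\big[L_M^{(T)}-L_*^{(T)}\big]\ge\frac{D}{2000}\,\ln T\,\sqrt{\frac{T\ln K}{\alpha}} .
\]
\end{theorem}

In the construction, an expert issues a short set when the last ball in an urn is red. A draw made $d$ steps before the end affects that event by an amount of order $1/d$. The urns of different rounds share their randomness, so these effects add up to a harmonic sum, which produces the factor $\ln T$.

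\begin{proof}
By rescaling, take $D=2$. Let $\nu$ have density $1-2\alpha$ on $[0,1]$ and $2\alpha$ on $(1,2]$, and call a label \emph{high} if it exceeds $1$. Since $\alpha\le1/4$, every measurable set $\setc$ satisfies
\begin{equation}\label{eq:rate}
\nu(\sety\setminus\setc)\ge2\alpha\,(2-\ell(\setc)).
\end{equation}

\emph{Step 1: the instance.}
We empty an urn using one uniform variable per draw: the ball is red if the variable is below the fraction of red balls remaining. Let the labels $Y^{(t)}$ be iid from $\nu$, and put
\[
n=\lceil1/\alpha\rceil,\qquad M_t=1+\#\{s<t:Y^{(s)}\text{ is high}\}.
\]
Expert $k$ has two \emph{streams} $(\xi_i^{k,0})_{i\ge1}$ and $(\xi_i^{k,1})_{i\ge1}$ of uniform variables. In round $t$ it empties an urn with $M_t$ balls, of which $\min\{M_t,\lfloor\alpha t\rfloor\}$ are red. Draw $i$ uses $\xi_i^{k,\,M_t\bmod2}$ if $i\le M_t-n$. Otherwise it uses a \emph{private} uniform variable, reserved for that expert, round and draw. All uniform variables are independent of each other and of the labels. Let $\sigma_k^{(t)}$ indicate that the last ball is red, and set
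\[
\setc_k^{(t)}=[0,1]\cup\{Y^{(t)}\}\ \text{ if }\sigma_k^{(t)}=1,\qquad \setc_k^{(t)}=[0,2]\ \text{ otherwise}.
\]
Thus $\ell_k^{(t)}=2-\sigma_k^{(t)}$. We will use the following fact twice.

\begin{quote}
$(*)$ Suppose that every covariate stores its own label and a common variable $\Theta$, and that $\sigma_k^{(s)}$ is a function of $\Theta$, $M_s$ and $Z^{(1)},\dots,Z^{(s-n)}$. Then $\setc_k^{(s)}$ is conformal.
\end{quote}

If $s<n$, there are no red balls and the set is $\sety$, which arises from a constant score. Otherwise use the window $n$. Given a point $(x,y)$, count the high labels stored in $X^{(1)},\dots,X^{(s)}$, and add one if the label stored in $x$ is not high. For $x=X^{(s)}$ the result is $M_s$. Let $\sigma_k(x)$ be the value of the given function with this result in place of $M_s$, and use the score
\[
\sigma_k(x)\,\ind\{y>1,\ y\text{ differs from the label stored in }x\}.
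\]
It is symmetric in the window and vanishes at all calibration points. As $\alpha n\ge1$, the set \eqref{eq:conf} consists of the $y$ with score zero. This proves $(*)$.

Take $X^{(t)}=(\Theta,Y^{(t)})$, where $\Theta$ lists all the uniform variables. The data are exchangeable, and all sets are conformal by $(*)$. This is the instance in the theorem.

\emph{Step 2: a valid aggregator has $\Ev[\ell(\setc_M^{(t)})]\ge3/2$ in every round.}
Fix $t$. We build a second exchangeable instance, of length $t$, in which the aggregator's information in round $t$ has the same law as before, but the test label is independent of it.

Keep the labels $Y^{(1)},\dots,Y^{(t-1)}$, and let the label of round $t$ be a new independent $\tilde Y\sim\nu$. Give each observation a \emph{decoy}. The decoy of round $t$ is $Y^{(t)}$, and the others are new independent draws from $\nu$. Let $m$ be the number of high labels among the $t$ labels now in use, and let $b=m\bmod2$.

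For each $k$, empty an extra urn with $m$ balls, of which $\min\{m,\lfloor\alpha t\rfloor\}$ are red. Use $\xi_i^{k,b}$ for $i\le m-n$ and new uniform variables afterwards. For each draw, record the color and the relative position of the uniform variable within the subinterval that produces this color. Given $m$, the colors form a uniformly random arrangement, and the relative positions are iid uniform and independent of the colors. Let the $i$-th \emph{mark} consist of the records of draw $i$ for all $K$ experts, and attach it to the $i$-th observation with a high label.

Now let $\Theta$ consist of $m$, the streams $\xi^{k,1-b}$ and the private variables of Step~1. Each covariate stores $\Theta$, its own label, its decoy and its mark, if it has one. Given $\Theta$, the label--decoy pairs are exchangeable, and the marks are exchangeable and independent of these pairs. Hence the $t$ observations are exchangeable.

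The experts issue the sets of Step~1, with one change. If $\tilde Y$ is high, $\sigma_k^{(t)}$ is read from the extra urn. In that case $m=M_t$, so the change only replaces private variables by new ones. Therefore the sets up to round $t$ and the labels before round $t$ have the same joint law as in Step~1, and they are independent of $\tilde Y$.

We check that all these sets are conformal, starting with $s<t$. If $M_s\bmod2\ne b$, then $\sigma_k^{(s)}$ is determined by $\Theta$ and $M_s$. Otherwise $M_s\le m$, because $M_s\le m+1$ and the parities agree. We then also need $\xi_i^{k,b}$ for $i\le M_s-n$. These variables can be reconstructed from $m$ and the first $M_s-n$ marks, all of which have appeared by round $s-n$. So $(*)$ applies.

In round $t$, if $X^{(t)}$ has a mark, then it is the last one and $\sigma_k^{(t)}$ is its $k$-th color. If $X^{(t)}$ has no mark, then $M_t=m+1$ and $\sigma_k^{(t)}$ is a function of $\Theta$. These two rules define a fixed function $g_k$ with $\sigma_k^{(t)}=g_k(X^{(t)})$. Use the window $t$ and the score
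\[
g_k(x)\,\big(1+\ind\{x\text{ has no mark}\}\big)\,\ind\{y>1,\ y\text{ differs from the decoy of }x\}.
\]
A calibration point has score $0$ or $1$, and can have score $1$ only if its $k$-th color is red. A candidate $y$ with score $0$ belongs to \eqref{eq:conf}. A candidate with score $1$ is excluded, since at most $\alpha t$ observations, including the test point, are red. A candidate with score $2$ is excluded because it has the unique largest score, and $g_k=1$ forces $\alpha t\ge1$. The conformal set is thus $\setc_k^{(t)}$.

Validity in the second instance and \eqref{eq:rate} give $\alpha\ge2\alpha(2-\Ev[\ell(\setc_M^{(t)})])$. The output has the same law in both instances, which proves the claim. Writing $\Sigma_k=\sum_{t\le T}\sigma_k^{(t)}$, we conclude that in the instance of Step~1,
\begin{equation}\label{eq:reduce}
\Ev\big[L_M^{(T)}-L_*^{(T)}\big]\ge\Ev\big[\max_k\Sigma_k\big]-T/2 .
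\end{equation}

\emph{Step 3: tilting one expert.}
From here on, asymptotic notation refers to $T\to\infty$ with $\alpha$ and $K$ fixed. We drop the index $k$ in this step. For $r=\lfloor\alpha t\rfloor\ge1$,
\[
\Ev[\sigma^{(t)}]=\Ev\big[\min\{1,r/M_t\}\big]\ge\frac12-\frac{\Ev|M_t-2r|}{4r}\ge\frac12-O(t^{-1/2}),
\]
since $M_t-1$ is binomial with parameters $t-1$ and $2\alpha$. Hence $\Ev[\Sigma]\ge T/2-O(\sqrt T)$.

Let $H=\lceil3\alpha T\rceil$ and $\theta=\sqrt{\ln K/H}$, so that $\theta<1$ for large $T$. Define a law $Q$ by generating the pairs $(\xi_i^0,\xi_i^1)$ in order, and let $R_i$ be the likelihood ratio of the first $i$ pairs with respect to the uniform law, with $R_0=1$. If $i\le H$ and $R_{i-1}\le2K$, the two entries of pair $i$ are drawn independently with density $1+\theta(2u-1)$. Otherwise they are uniform. Labels and private variables keep their law. Then
\[
R_H\le8K,\qquad \Ev_Q[R_H]\le(1+\theta^2/3)^{2H}\le K .
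\]
The ratio stays constant once it exceeds $2K$. Markov's inequality therefore gives $Q(R_i\le2K)\ge1/2$ for every $i\le H$.

Condition on the labels and consider the urn of one round, with $m$ balls of which $r$ are red. Let $f_i$ be the red fraction after $i$ draws, so that $f_0=r/m$, $f_{m-1}=\sigma^{(t)}$ and
\[
f_i-f_{i-1}=\frac{f_{i-1}-\ind\{\text{draw $i$ is red}\}}{m-i}.
\]
Let $\chi_i$ indicate that $i\le\min\{H,m-n\}$ and $R_{i-1}\le2K$. Under $Q$, given the earlier pairs and draws, draw $i$ is red with probability $f_{i-1}-\theta\chi_if_{i-1}(1-f_{i-1})$. It follows that
\begin{equation}\label{eq:drift}
\Ev_Q[f_{m-1}]-\frac rm=\theta\sum_{i=1}^{m-1}\frac{\Ev_Q[\chi_if_{i-1}(1-f_{i-1})]}{m-i}\ge0 .
\end{equation}

Call the urn \emph{typical} if $\alpha T/2\le m\le H$ and $|r/m-1/2|\le1/12$. Take a typical urn and an index $i$ with $m-i\ge\max\{n,36\}$. In the Doob decomposition of $f_{i-1}-f_0$, the predictable part lies between $0$ and $\theta(1+\ln H)/4$, which is below $1/12$ for large $T$. The martingale part has variance at most $\sum_{d>m-i}1/(4d^2)\le1/144$. The triangle inequality in $L^2$ gives $\Ev_Q[(f_{i-1}-1/2)^2]\le1/16$, and therefore
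\[
\Ev_Q[\chi_if_{i-1}(1-f_{i-1})]\ge\tfrac14\Ev_Q[\chi_i]-\Ev_Q\big[(f_{i-1}-1/2)^2\big]\ge\tfrac1{16}.
\]
So \eqref{eq:drift} is at least $(1-o(1))\theta\ln T/16$, uniformly over typical urns. By Chebyshev's inequality, the urn of round $t$ is typical with probability $1-o(1)$, uniformly for $T/2\le t\le T$. Averaging over the labels and summing over the rounds,
\begin{equation}\label{eq:gain}
\Ev_Q[\Sigma]-\Ev[\Sigma]\ge(1-o(1))\,\frac{\theta T\ln T}{32}=\frac{1-o(1)}{32\sqrt3}\,\ln T\,\sqrt{\frac{T\ln K}{\alpha}} .
\end{equation}

\emph{Step 4: finding a tilted expert among the $K$.}
Under the original law, accept each expert $k<K$ independently with probability $R_H/(8K)$, computed from its own streams. Let $\hat k$ be the first accepted expert, or $K$ if there is none. Some expert is accepted with probability
\[
\pi=1-\big(1-1/(8K)\big)^{K-1}\ge1-e^{-1/16}\ge1/17 .
\]
By rejection sampling, the variables of expert $\hat k$ follow $Q$ on that event and the original law otherwise, independently of the labels. Hence
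\[
\Ev\big[\max_k\Sigma_k\big]\ge\Ev[\Sigma_{\hat k}]=\Ev[\Sigma]+\pi\big(\Ev_Q[\Sigma]-\Ev[\Sigma]\big).
\]
Combine this with \eqref{eq:reduce}, \eqref{eq:gain} and $\Ev[\Sigma]\ge T/2-O(\sqrt T)$. Since $17\cdot32\sqrt3<1000$ and $D=2$, the theorem follows.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

An aggregator that sees only conformal sets can keep their coverage level in every round while approaching the average size of the best of them. On an interval of length $D$, and for $\alpha\le1/4$, the minimax regret for this task is of order $D\ln T\sqrt{T\ln K/\alpha}$ for large $T$. If a fixed relative excess in miscoverage is tolerated, the regret is a constant multiple of the range of the set sizes.

The results have some limitations. We require the inputs to be conformal, with calibration windows that end at the current round, whereas the correlation condition of \citet{gasparin2024coma} can be imposed on any marginally valid sets. Our size bounds survive arbitrary distribution shift, but our coverage bounds need exchangeability within the windows. We have not optimized the constants or evaluated the methods empirically. Finally, the lower bound uses validity on finite exchangeable sequences, and we do not know whether the factor $\ln T$ can be reduced when validity is required only for iid data.

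\end{document}
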